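# Estimating the Strength of Dependence without Paying for the Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression from a single sample of $n$ binary labels that interact through a known matrix $A$ with unknown strength $\beta$. With $d$ features, Dagan, Daskalakis, Dikkala, Goel and Kandiros estimate $\beta$ to squared error $d\log n/\|A\|_F^2$, and they prove a lower bound of $1/\|A\|_F^2$. We ask what the features really cost on a given network. The answer is that $d$ features can erase roughly a rank-$d$ part of $A$, and cost nothing else. For every $A$, the minimax squared error under worst-case features is the inverse of the squared Frobenius distance from $A$ to the matrices of the form "rank $d$ plus diagonal", up to constants and to logarithmic factors in the rank. The upper bound holds at every temperature. In particular, whenever the earlier bound is below a small constant, its factor $d\log n$ can be deleted. On good expanders, order $n/\log n$ arbitrary features are free. Maximum pseudo-likelihood does not attain these rates, and can be inconsistent where our conditional likelihood estimator is consistent. The upper bound extends to all convex classes closed under negation.

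## 1 Introduction

Labels collected on a network can agree for two reasons: neighbors may influence each other, or they may have similar features. The model of [DDP19, DDDGK21] contains both effects. Given features $x_1,\dots,x_n$, one observes a single vector $\sigma\in\{\pm1\}^n$ with law

$$
\mathbb P_{h,\beta}[\sigma]=\frac{1}{Z_{h,\beta}}\exp\big(\beta H(\sigma)+\langle h,\sigma\rangle\big),\qquad H(\sigma)=\tfrac12\sigma^\top A\sigma,\qquad h_i=f_\theta(x_i). \tag{1}
$$

The interaction matrix $A$ is known, while $\beta$ and the regression function $f_\theta$ are not. (The factor $\frac12$ only rescales $\beta$.)

For linear $f_\theta$ in dimension $d$, [DDDGK21] show that the Maximum Pseudo-Likelihood Estimator (MPLE) has squared error of order at most $d\log n/\|A\|_F^2$. Their lower bound, $1/\|A\|_F^2$, uses one feature. It is tempting to read $\|A\|_F^2$ as an effective sample size shared among $d$ parameters. A network would then support about $\|A\|_F^2$ features, and each of them would degrade the estimate of $\beta$.

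We ask: *on a given network, how much information about $\beta$ can $d$ features destroy?* The reading above turns out to be wrong. The answer is governed by

$$
\tau_k(A)=\inf\big\{\|A-L-\Lambda\|_F^2:\ L\text{ symmetric},\ \operatorname{rank}L\le k,\ \Lambda\text{ diagonal}\big\},
$$

which is the residual of a least-squares factor analysis of $A$ with $k$ factors of either sign.

### 1.1 Overview of Results

We state the results for linear classes first, and the general theorem last.

**Assumptions 1 (and notation).** We have $n\ge3$ and $M,B\ge1$. The matrix $A$ is symmetric with zero diagonal, and its largest absolute row sum satisfies $\|A\|_\infty\le1$. We observe $\sigma\sim\mathbb P_{h^*,\beta^*}$, where $|\beta^*|\le B$ and $h^*$ lies in a known compact set $\mathcal H\subseteq[-M,M]^n$. The pair $(\hat h,\hat\beta)$ is the estimator of Section 2, and $\delta\in(0,1/2)$. The constant $C$, and the constants hidden by $\lesssim$, depend only on $M$ and $B$, at most singly exponentially. The constant $c>0$ is universal.

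**Setting 1 (Linear Classes).** Make Assumptions 1 with $\mathcal H=\{X\theta:\|X\theta\|_\infty\le M\}$, for an arbitrary feature matrix $X\in\mathbb R^{n\times d}$.

This class contains the linear class of [DDDGK21], in which $\|x_i\|_2\le M$ and $\|\theta\|_2\le1$. Our upper bounds therefore apply there. Our lower bounds concern the full class.

**Theorem 1 (Linear Class).** *In Setting 1, with probability $\ge1-\delta$,*

$$
(\hat\beta-\beta^*)^2\lesssim\frac{\log(1/\delta)}{\tau_{Cd\log n}(A)},\qquad
\frac{\|\hat h-h^*\|_2^2}{n}\lesssim\frac dn+\frac{\log(1/\delta)}{\tau_{Cd\log n}(A)}.
$$

The proof is in Section D.1. Writing $s_1\ge s_2\ge\cdots$ for singular values, Lemma 1 gives

$$
\tau_k(A)\ \ge\ \tfrac14\|A\|_F^2-\sum_{j\le k}s_j(A)^2\ \ge\ \tfrac14\|A\|_F^2-k. \tag{2}
$$

So once $d\log n/\|A\|_F^2$ is below a small constant, $\beta^*$ is estimated to squared error $1/\|A\|_F^2$, with no dependence on $d$. The regression function is then estimated to squared error $d/n+1/\|A\|_F^2$. This is the sum of the rate for independent labels and the one-feature lower bound of [DDDGK21].

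The quantity $\tau_k$ is the right one on every network.

**Theorem 2 (Lower bound).** *Fix any $A$ as in Assumptions 1, an integer $k\ge0$ and $\epsilon\in(0,1]$. There is an instance of Setting 1 with $d\le36k/\epsilon^4$ in which every estimator $\beta'$ satisfies, for some $(h^*,\beta^*)$ and with probability $\ge0.49$,*

$$
(\beta'-\beta^*)^2\ge\frac{c}{1+\tau_k(A)+\epsilon^2\log^2n}.
$$

The proof is in Section C.1. Let $\mathcal R(A,d)$ be the supremum, over $X\in\mathbb R^{n\times d}$, of the minimax mean squared error for $\beta^*$ in Setting 1. Taking $\epsilon=1/\log n$ in Theorem 2 and integrating the tail in Theorem 1, we obtain, for every $A$ and $d\ge1$,

$$
\boxed{\ \frac{1}{1+\tau_{d/(36\log^4n)}(A)}\ \lesssim\ \mathcal R(A,d)\ \lesssim\ \frac{1}{1+\tau_{Cd\log n}(A)}.\ }
$$

If $\tau_{d/36}(A)\ge\log^2n$, the choice $\epsilon=1$ improves the index on the left to $d/36$.

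For example, let $A$ be the adjacency matrix of a $\Delta$-regular graph divided by $\Delta$, with $\Delta\le n/16$. All such matrices have $\|A\|_F^2=n/\Delta$, but they behave very differently.

- For a disjoint union of cliques, $\tau_{n/\Delta}(A)=0$. Hence $36(n/\Delta)\log^4n$ features can make consistent estimation impossible.
- If all eigenvalues of $A$ but one have modulus at most $3/\sqrt\Delta$, then (2) gives $\tau_k(A)\ge n/(8\Delta)$ for $k\le n/144$. Hence $\mathcal R(A,d)$ is of order $\Delta/n$ for all $d$ up to order $n/\log n$.

Some growing factor is needed in the index of Theorem 1.

**Theorem 3 (Proportionally many features).** *Let $n=dk$ with $k$ even, and let $A$ be the adjacency matrix of a perfect matching. There is an instance of Setting 1 with $d$ features in which every estimator satisfies $|\beta'-\beta^*|\ge\frac12\exp(-3k2^k)$ with probability $\ge1/2$, for some $(h^*,\beta^*)$.*

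The proof is in Section C.2. On a matching, the error is thus of order $n^{-1/2}$ for $d$ up to order $n/\log n$, and it can be $n^{-o(1)}$ for $d\approx n/\log\log n$. By (2), the factor $\log n$ in Theorem 1 cannot be replaced by $o(\log\log n)$.

A sharper analysis of the MPLE could not give Theorem 1.

**Theorem 4 (Pseudo-likelihood pays for the features).** *Let $M=1$. Let $A$ be a perfect matching in which $d$ edges have weight $1$ and the others have weight $a\in(0,1]$. Let the features be the indicators of those $d$ pairs. If $h^*=0$ and $\beta^*=0$, then with probability $\ge1-32\|A\|_F^2/d^2$,*

$$
\hat\beta_{\rm MPLE}\le-\frac{d}{2\|A\|_F^2}.
$$

The proof is in Section C.3. For $a=1$, the MPLE misses the rate $n^{-1/2}$ as soon as $d\gg\sqrt n$. Now take $a^2=d/(n/2-d)$ and $1\ll d\ll n/\log n$. The MPLE then errs by at least $1/8$ with probability tending to one, whereas Theorem 1 gives squared error $O(1/d)$.

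For general classes, let $N(\mathcal H,\epsilon)$ be the covering number of $\mathcal H$ in the distance $\|h-h'\|_2/\sqrt n$.

**Theorem 5 (General Estimation Result).** *Make Assumptions 1, with $\mathcal H$ convex and closed under negation. For any $\epsilon>0$, the estimator tuned to $\epsilon$ satisfies, with probability $\ge1-\delta$,*

$$
(\hat\beta-\beta^*)^2\lesssim\frac{\epsilon n+\log(1/\delta)}{\tau_k(A)},\qquad k=C\big(\log N(\mathcal H,\epsilon)+\log n\big).
$$

The proof is in Section D.2. The corresponding bound of [DDDGK21] is $(\epsilon n+\log(n/\delta)+\log N(\mathcal H,\epsilon))/\|A\|_F^2$. Theorem 5 moves the entropy from the numerator to the index of the denominator. By (2), it is never worse, up to constants.

Our results have three limitations. The estimator takes exponential time. Our bounds are uniform in the parameters, so they do not capture the faster rates that the quantities $\mathcal C_1,\mathcal C_2$ of [DDDGK21] give at favorable parameters. Finally, we claim optimality only for linear classes.

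### 1.2 Related Work

Pseudo-likelihood is due to Besag [Bes74]. Its one-sample analysis on general networks was developed in [Cha07, BM18, GM20], and limit laws appear in [Deb25]. With features, [DDP19] obtain joint squared error $d/n$ when $\|A\|_F^2$ is of order $n$. The paper [DDDGK21], which is the closest to ours, removes that assumption. For sparse coefficients, [MNHBM21] analyze a penalized MPLE, whose joint error bound grows with the sparsity. The recent work [MB26] debiases functionals of $\theta$, assuming known interactions, bounded degrees, random features and sparsity below $\sqrt n$. To our knowledge, neither a dimension-free rate for $\beta$ under arbitrary features nor a network-by-network characterization was known.

The failure in Theorem 4 is an incidental parameter bias in the sense of [NS48]. Conditioning on a sufficient statistic is the classical remedy [And70], and [MH20] adjust the profile score for the same purpose in linear spatial autoregressions. Conditioning on the magnetization is used for testing in [BN18], and approximate sufficiency is used for testing in [BJ22]. For generic features, $X^\top\sigma$ determines $\sigma$, so exact conditioning leaves no information. Our task is to show that approximate conditioning leaves enough.

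Several ingredients adapt ideas from elsewhere. Lemmas 4 and 5 follow the proofs that inner products fluctuate on large rectangles, from the communication complexity of Gap-Hamming-Distance [CR12, Vid12, She12]. The induction in Lemma 3 is the standard one for lattice gases at small negative fugacity; see [SS05]. Lemma 2 is a Frobenius-norm relative of results on exact rank [KP21] and of the robust-rank lemmas used for decoupling in [KS23]. Theorem 2 uses the Hubbard–Stratonovich transform on a low-rank part of $A$, as [KLR22] do for sampling.

**Roadmap.** Section 2 defines the estimator and Section 3 outlines the argument. The complete proofs are in Sections A–D.

## 2 The Estimation Algorithm

A partition $\mathcal P$ of $[-1,1]^n$ is an *$\omega$-partition* for $\mathcal H$ if $|\langle h,u-v\rangle|\le\omega$ whenever $h\in\mathcal H$ and $u,v$ lie in the same part. For a linear class, we obtain one by rounding the projection onto the feature space.

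For $S\subseteq[n]$, let $A_S$ be the block of $A$ with rows in $S$ and columns in $S^c$. For an integer $k\ge0$, define

$$
\chi_k(A)=\max_S\sum_{j>k}s_j(A_S)^2 .
$$

Given a finite $\omega$-partition $\mathcal P$, set

$$
p=\cosh^{-2}(M+3B+6),\qquad D=2\log\big((2n+1)|\mathcal P|\big),\qquad k=\lceil6400(D+1)/p\rceil, \tag{3}
$$

and fix a set $S$ attaining $\chi_k(A)$.

Let $\sigma1_S$ denote $\sigma$ with its coordinates outside $S$ set to zero. The *cell* $R_0(\sigma)$ consists of those $y\in\{\pm1\}^n$ for which $y1_S$ lies in the same part as $\sigma1_S$, and $y1_{S^c}$ lies in the same part as $\sigma1_{S^c}$. Every cell is a *rectangle*, meaning a product of a subset of $\{\pm1\}^S$ and a subset of $\{\pm1\}^{S^c}$.

On a cell, $\langle h^*,\cdot\rangle$ varies by at most $2\omega$. We therefore drop the field and maximize the conditional likelihood:

$$
\hat\beta\in\arg\max_{|\beta|\le B}\Big\{\beta H(\sigma)-\log\sum_{y\in R_0(\sigma)}e^{\beta H(y)}\Big\}. \tag{4}
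$$

We then let $\hat h$ minimize $\varphi(\cdot,\hat\beta)$ over $\mathcal H$, where

$$
\varphi(h,\beta)=\sum_{i=1}^n\Big[\log\cosh\big(h_i+\beta(A\sigma)_i\big)-\sigma_i\big(h_i+\beta(A\sigma)_i\big)\Big].
$$

The MPLE, in contrast, minimizes $\varphi$ in both arguments.

## 3 Proof overview

**Notation: Matrix Norms.** We write $\|\cdot\|_2$ for the spectral norm. Since $\|A\|_2\le\|A\|_\infty\le1$, all singular values of $A$ and of its blocks are at most one.

### 3.1 Sketch of the upper bound

The curvature of (4) is the variance of $H$ on a cell, so we must show that $H$ still fluctuates there. We use only that the cells are rectangles and that there are at most $e^D$ of them.

**Step 1: Independent labels.** Conditioning a product measure on an event of probability $e^{-D}$ freezes only $O(D)$ directions (Lemma 4). On a rectangle the two sides remain independent. The cross term $\sigma_S^\top A_S\sigma_{S^c}$ therefore keeps the variance contributed by all but $O(D)$ singular values of $A_S$.

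**Step 2: Every temperature.** Every model (1) is an exact mixture of product measures with bounded fields (Lemma 3), and we work inside one component. Since a variance bound at $\beta^*$ alone does not control an estimator, we show that the bound survives tilting. This gives a Gaussian tail for $\hat\beta$ in terms of $\chi_k(A)$.

**Step 3: From cuts to factors.** If every block $A_S$ is close to low rank, then $A$ is close to low rank plus diagonal, with only constant losses (Lemma 2). This replaces $\chi_k$ by $\tau_{O(k)}$.

### 3.2 Sketch of the lower bound

A Gaussian random field in a $k$-dimensional subspace imitates a positive semidefinite interaction of rank $k$. A diagonal interaction is invisible because $\sigma_i^2=1$. Suitable priors on the field therefore make $\beta=0$ and $\beta=t$ differ only through $t$ times the residual of the factor analysis. The remaining work is to keep the fields bounded.

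## A Preliminaries

### A.1 Cuts and factors

**Lemma 1.** *For every integer $k\ge0$, we have $\tau_k(A)\ge\chi_k(A)\ge\frac14\|A\|_F^2-\sum_{j\le k}s_j(A)^2$.*

*Proof.* The $S\times S^c$ block of $A-L-\Lambda$ is $A_S-L_S$, so the first inequality follows from the Eckart–Young theorem. For the second, a uniformly random $S$ has $\mathbb E\|A_S\|_F^2=\frac14\|A\|_F^2$, and $s_j(A_S)\le s_j(A)$. ∎

**Lemma 2.** *With $C_0=16000$, we have $\tau_{C_0k}(A)\le C_0\,\chi_k(A)$ for every integer $k\ge1$.*

*Proof.* For a complex matrix $Y$, define

$$
\kappa(Y)=\sum_j\min\{1,s_j(Y)^2\}=\min_L\big(\operatorname{rank}L+\|Y-L\|_F^2\big).
$$

By the second formula, the entrywise real and imaginary parts of $Y$ have $\kappa\le2\kappa(Y)$. We prove the following claim.

> If $K$ is real symmetric and $\kappa(K_S)\le q$ for every $S$, then $\kappa(K+\Lambda)\le8000q$ for some real diagonal $\Lambda$.

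To deduce the lemma, take $\lambda>\chi_k(A)/k$, $K=A/\sqrt\lambda$ and $q=2k$. Truncating the spectrum of $K+\Lambda$ at modulus one gives $\tau_{C_0k}(A)\le C_0k\lambda$. Now let $\lambda\downarrow\chi_k(A)/k$.

*Choice of the diagonal.* For real diagonal $\Lambda$ and $\Gamma=\operatorname{diag}(\gamma_j)\succ0$, put

$$
Z=K+\Lambda+\mathrm i(I+\Gamma),\qquad Y=(I+\Gamma)^{-1/2}(K+\Lambda)(I+\Gamma)^{-1/2}.
$$

Choose $(\Lambda,\Gamma)$ to minimize

$$
\log|\det Z|-\tfrac12\log\det\Gamma=\sum_j\log\frac{1+\gamma_j}{\sqrt{\gamma_j}}+\tfrac12\log\det(I+Y^2).
$$

The right side has compact sublevel sets, so a minimizer exists. Differentiating the left side in $\Lambda_{jj}$ and in $\gamma_j$ gives $\operatorname{Re}(Z^{-1})_{jj}=0$ and $\operatorname{Re}(\mathrm iZ^{-1})_{jj}=1/(2\gamma_j)$. Hence

$$
W=I-2\mathrm i\,\Gamma^{1/2}Z^{-1}\Gamma^{1/2}
$$

has zero diagonal. Also $Z^{-1}=(I+\Gamma)^{-1/2}(Y+\mathrm iI)^{-1}(I+\Gamma)^{-1/2}$, with $Y$ real symmetric. So $\Gamma^{1/2}Z^{-1}$, $Z^{-1}\Gamma^{1/2}$ and $\Gamma^{1/2}Z^{-1}\Gamma^{1/2}$ all have spectral norm at most one.

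*The matrix $W$ is small.* Let $T$ be diagonal, with entries $1$ on $S$ and $-1$ on $S^c$. Then $\|W-TWT\|_2\le4$. The resolvent identity gives

$$
W-TWT=2\mathrm i\,(\Gamma^{1/2}Z^{-1})\,(K-TKT)\,(TZ^{-1}\Gamma^{1/2}T).
$$

The nonzero singular values of $K-TKT$ are those of $2K_S$, each repeated twice. Consequently $\|W-TWT\|_F^2\le32\kappa(K_S)\le32q$. Because $W$ has zero diagonal, the average of the left side over all $S$ equals $2\|W\|_F^2$. Thus $\|W\|_F^2\le16q$.

*Inverting the transform.* Split the singular values of $W$ at $1/2$. This gives $W=W_1+W_2$ with $\operatorname{rank}W_1\le64q$, $\|W_2\|_2\le\frac12$ and $\|W_2\|_F^2\le16q$. The matrix $(I-W)^{-1}-(I-W_2)^{-1}$ has rank at most $64q$, and $\|(I-W_2)^{-1}-I\|_F\le2\|W_2\|_F$. Therefore

$$
2\mathrm i\big((I-W)^{-1}-I\big)=\Gamma^{-1/2}(K+\Lambda)\Gamma^{-1/2}+\mathrm i(\Gamma^{-1}-I)
$$

has $\kappa\le64q+256q=320q$, and its real and imaginary parts have $\kappa\le640q$.

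The imaginary part shows that at most $2560q$ indices have $\gamma_j>2$. Zeroing these rows and columns of $K+\Lambda$ is a change of rank at most $5120q$. What remains is the real part above, multiplied on both sides by a diagonal matrix of norm at most $\sqrt2$. Hence $\kappa(K+\Lambda)\le5120q+4\cdot640q\le8000q$. ∎

### A.2 Mixtures of product measures with bounded fields

**Lemma 3.** *Let $J$ be symmetric with zero diagonal and $\|J\|_\infty\le b$, and let $\ell\ge3b+\frac12\log2$. There are weights $w(\xi)>0$ such that*

$$
e^{\sigma^\top J\sigma/2}=\sum_{\xi\in\{\pm1\}^n}w(\xi)\,e^{\ell\langle\xi,\sigma\rangle}\qquad\text{for all }\sigma\in\{\pm1\}^n.
$$

*In particular, the Ising model with interaction $J$ and field $h$ is a finite mixture of product measures whose fields are bounded by $\|h\|_\infty+3b+1$.*

*Proof.* The inverse of the $2\times2$ matrix $(e^{\ell xy})_{x,y=\pm1}$ is a positive multiple of the matrix with diagonal entries $1$ and off-diagonal entries $-e^{-2\ell}$. So the linear system has a unique solution $w$. Write $\sigma$ as $\xi$ flipped on a set $U$. Then $w(\xi)$ is a positive multiple of $\Xi_{[n]}(u)$, where

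$$
\Xi_I(u)=\sum_{U\subseteq I}\ \prod_{i\in U}u_i\prod_{i<j\in U}e^{a_{ij}},\qquad u_i=-e^{-2\ell-2\xi_i(J\xi)_i},\qquad a_{ij}=4J_{ij}\xi_i\xi_j.
$$

Call a real vector $v$ *admissible* for $I$ if $|v_i|\le\frac12\exp(-\sum_{j\in I}|a_{ij}|)$ for all $i\in I$. Our $u$ is admissible for $[n]$, since $e^{-2\ell+2b}\le\frac12e^{-4b}$. We show by induction on $|I|$ that every admissible $v$ satisfies

$$
\Xi_I(v)>0,\qquad \Xi_I(v)/\Xi_{I\setminus i}(v)\in[\tfrac12,\tfrac32]\quad\text{for all }i\in I.
$$

The empty set is trivial. Fix $i\in I$, put $I'=I\setminus i$, and let $v_j(r)=v_je^{ra_{ij}}$ for $r\in[0,1]$. Each $v(r)$ is admissible for $I'$, so the induction hypothesis gives

$$
\Big|\frac{d}{dr}\log\Xi_{I'}(v(r))\Big|=\Big|\sum_{j\in I'}a_{ij}\Big(1-\frac{\Xi_{I'\setminus j}(v(r))}{\Xi_{I'}(v(r))}\Big)\Big|\le\sum_{j\in I'}|a_{ij}|.
$$

Thus $|v_i|\,\Xi_{I'}(v(1))\le\frac12\Xi_{I'}(v)$. The identity $\Xi_I(v)=\Xi_{I'}(v)+v_i\Xi_{I'}(v(1))$ completes the induction. ∎

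## B Proof of the upper bound

### B.1 Fluctuations on large rectangles

Call a product measure on a discrete cube *$p$-spread* if each coordinate has variance at least $p$. We use Talagrand's inequality [Tal96]: under a product measure on $[-1,1]^n$, a convex $1$-Lipschitz function $f$ with median $\mathsf m$ satisfies $\mathbb P[|f-\mathsf m|\ge r]\le4e^{-r^2/16}$.

**Lemma 4.** *If $\nu$ is $p$-spread and $\nu(E)\ge e^{-x}$, then the covariance matrix of $\nu(\cdot\mid E)$ has at most $800(x+1)/p$ eigenvalues below $p/8$.*

*Proof.* Suppose there are $q\ge1$ such eigenvalues, and let $\Pi$ project onto their eigenvectors. Let $a$ be the mean of $\nu(\cdot\mid E)$, and let $f(\sigma)=\|\Pi(\sigma-a)\|_2$ have median $\mathsf m$ under $\nu$.

We have $\mathbb E_\nu f^2\ge pq$, and Talagrand's inequality gives $\mathbb E_\nu(f-\mathsf m)^2\le64$. So $\sqrt{pq}\le\mathsf m+8$.

On the other hand, $\mathbb E_\nu[f^2\mid E]\le pq/8$, so Markov's inequality gives $\nu(f\le\sqrt{pq}/2)\ge e^{-x}/2$. By Talagrand's inequality again, $\mathsf m\le\sqrt{pq}/2+4\sqrt{x+\log8}$. Together these yield $pq\le(16+8\sqrt{x+\log8})^2\le800(x+1)$. ∎

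**Lemma 5.** *Let $\mu$ be a finite mixture of $p$-spread product measures, and let $R$ be a rectangle with $\mu(R)\ge e^{-x}$. If $f-H$ is affine, then*

$$
\operatorname{Var}_\mu(f\mid R)\ge\frac{p^2}{128}\sum_{j>1600(x+2)/p}s_j(A_S)^2 .
$$

*Proof.* Given $\sigma\in R$, the components $\nu$ with $\nu(R)\ge\mu(R)/2$ have total posterior weight at least $1/2$. By the law of total variance, it suffices to prove twice the claimed bound for each such $\nu$.

Under $\nu(\cdot\mid R)$, the vectors $\sigma_S$ and $\sigma_{S^c}$ are independent. Denote their means by $a_1,a_2$ and their covariances by $\Sigma_1,\Sigma_2$. Each side of $R$ has probability at least $e^{-x-1}$. By Lemma 4, $\Sigma_i\succeq\frac p8\Pi_i$ for orthogonal projections $\Pi_i$ of corank at most $800(x+2)/p$. Write

$$
f=(\sigma_S-a_1)^\top A_S(\sigma_{S^c}-a_2)+f_1(\sigma_S)+f_2(\sigma_{S^c}).
$$

The three terms are uncorrelated, so

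$$
\operatorname{Var}_\nu(f\mid R)\ge\operatorname{tr}(\Sigma_1A_S\Sigma_2A_S^\top)\ge\frac{p^2}{64}\|\Pi_1A_S\Pi_2\|_F^2 .
$$

Since $A_S-\Pi_1A_S\Pi_2$ has rank at most $1600(x+2)/p$, the Eckart–Young theorem finishes the proof. ∎

### B.2 The error of the conditional likelihood estimator

**Proposition 1.** *Make Assumptions 1. Let $\mathcal P$ be an $\omega$-partition, let $p,D,k$ be as in (3), and put $\chi=\chi_k(A)$ and $t_0=\sqrt{p/32000}$. For $0<t\le t_0$,*

$$
\mathbb P\big[|\hat\beta-\beta^*|\ge t\big]\le4\exp\big(\omega-p^2t^2\chi/2048\big). \tag{5}
$$

*Consequently, with probability $\ge1-\delta$,*

$$
(\hat\beta-\beta^*)^2\lesssim\frac{\omega+\log(1/\delta)}{\tau_{C_0k}(A)}. \tag{6}
$$

*Proof.* We treat the two tails together. Fix $t$ of either sign with $0<|t|\le t_0$, and let $\mathcal E$ be the event $(\hat\beta-\beta^*)/t\ge1$. For a law $\mu$ and a function $f$, define

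$$
\alpha(\mu,f)=\frac{\mathbb E_\mu e^{tf/2}}{(\mathbb E_\mu e^{tf})^{1/2}}\le1 .
$$

This is the Hellinger affinity between $\mu$ and its tilt by $e^{tf}$.

**Step 1: Removing the field.** The objective in (4) is concave. On $\mathcal E$, its value at $\beta^*+t$ is therefore at least its value at $\beta^*$. Writing $R_0=R_0(\sigma)$, this gives

$$
e^{tH(\sigma)}\ge\frac{\sum_{y\in R_0}e^{(\beta^*+t)H(y)}}{\sum_{y\in R_0}e^{\beta^*H(y)}}\ge e^{-2\omega}\,\mathbb E[e^{tH}\mid R_0].
$$

The second inequality holds because $\langle h^*,\cdot\rangle$ varies by at most $2\omega$ on $R_0$. Hence

$$
\mathbb P[\mathcal E]\le e^\omega\,\mathbb E\bigg[\frac{e^{tH/2}}{\mathbb E[e^{tH}\mid R_0]^{1/2}}\bigg]. \tag{7}
$$

**Step 2: Passing to a product measure.** By Lemma 3, we may generate the sample by drawing a random product measure $\nu$ with fields bounded by $M+3B+1$, and then drawing $\sigma\sim\nu$. Let $m$ be the mean of $\nu$. Subdivide each cell according to the two integers

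$$
\lfloor\langle Am,\sigma1_S\rangle\rfloor,\qquad\lfloor\langle Am,\sigma1_{S^c}\rangle\rfloor ,
$$

both of which lie in $[-n,n]$. For each $\nu$, this partitions the cube into at most $e^D$ rectangles. Let $R$ be the one that contains $\sigma$. The estimator uses neither $\nu$ nor $R$.

The pair $(\nu,R)$ determines $R_0$, and given this pair, $\sigma$ has law $\nu_R=\nu(\cdot\mid R)$. Conditioning in (7) and applying Cauchy–Schwarz,

$$
\mathbb P[\mathcal E]\le e^\omega\,\mathbb E\bigg[\alpha(\nu_R,H)\Big(\frac{\mathbb E[e^{tH}\mid\nu,R]}{\mathbb E[e^{tH}\mid R_0]}\Big)^{1/2}\bigg]\le e^\omega\big(\mathbb E\,\alpha(\nu_R,H)^2\big)^{1/2}. \tag{8}
$$

Let $\bar H(\sigma)=H(\sigma-m)$. Then $H-\bar H$ equals $\langle Am,\sigma\rangle$ plus a constant, so it varies by at most $2$ on $R$. Thus

$$
\alpha(\nu_R,H)\le e^{|t|}\alpha(\nu_R,\bar H). \tag{9}
$$

Call $(\nu,R)$ *good* if $\nu(R)\ge e^{-D-t^2\chi}$. By a union bound over the rectangles, it is good with probability at least $1-e^{-t^2\chi}$.

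**Step 3: Good rectangles stay large under tilting.** For $|u|\le|t|$, let $\nu^u\propto e^{u\bar H}\nu$. Put $z=\sigma-m$. For a uniformly random $T\subseteq[n]$ we have $\bar H=2\,\mathbb E_T[z_T^\top A_Tz_{T^c}]$.

Hoeffding's lemma gives $\mathbb E_\nu e^{\langle v,z\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. So, after Jensen's inequality in $T$, we may replace $z_T$ and then $z_{T^c}$ by independent standard Gaussian vectors. This gives

$$
\mathbb E_\nu e^{u\bar H}\le\max_T\prod_j\big(1-4u^2s_j(A_T)^2\big)^{-1/2}\le\max_Te^{4u^2\|A_T\|_F^2}\le e^{4u^2(k+\chi)}.
$$

By Cauchy–Schwarz, $\nu(R)^2\le\nu^u(R)\,\mathbb E_\nu e^{u\bar H}\,\mathbb E_\nu e^{-u\bar H}$. A good pair therefore satisfies

$$
\nu^u(R)\ge e^{-x},\qquad x=2D+10t^2(k+\chi).
$$

**Step 4: Curvature.** The measure $\nu^u$ is an Ising model with interaction $uA$ and fields bounded by $M+3B+2$. By Lemma 3, it is a mixture of product measures with fields bounded by $M+3B+6$, and these are $p$-spread. The choices of $k$ and $t_0$ give

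$$
\frac{1600(x+2)}{p}\le\frac k2+\frac{k+\chi}{2}=k+\frac\chi2 .
$$

Since $s_j(A_S)\le1$ and $S$ attains $\chi$, we have $\sum_{j>k+\chi/2}s_j(A_S)^2\ge\chi/2$. Let $\Psi(u)=\log\mathbb E_{\nu_R}e^{u\bar H}$. For a good pair and $|u|\le|t|$, Lemma 5 now shows that

$$
\Psi''(u)=\operatorname{Var}_{\nu^u}(\bar H\mid R)\ge p^2\chi/256 .
$$

It follows that

$$
\log\alpha(\nu_R,\bar H)=\Psi(t/2)-\tfrac12\Psi(0)-\tfrac12\Psi(t)\le-p^2t^2\chi/2048 .
$$

Combining this with (9), and using $\alpha\le1$ for the other pairs,

$$
\mathbb E\,\alpha(\nu_R,H)^2\le e^{-t^2\chi}+e^{2|t|}e^{-p^2t^2\chi/1024}\le4e^{-p^2t^2\chi/1024}.
$$

Substituting in (8) and adding the two tails proves (5).

The error never exceeds $2B$. For a threshold $r\le2B$, apply (5) with $t=rt_0/(2B)\le r$. This shows that $(\hat\beta-\beta^*)^2\lesssim(\omega+\log(1/\delta))/\chi$ with probability $\ge1-\delta$. Lemma 2 then gives (6). ∎

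## C Lower bounds

We use Le Cam's method in the following form. Suppose that priors on $\mathcal H\times\{0\}$ and $\mathcal H\times\{t\}$ induce laws of $\sigma$ at total variation distance $\eta$. Then every estimator of $\beta^*$ errs by at least $t/2$ with probability at least $(1-\eta)/2$, at some parameter.

### C.1 Proof of Theorem 2

We need the Poincaré inequality of [EKZ22]. It states that a law proportional to $\exp(\frac12\sigma^\top J\sigma+\langle h,\sigma\rangle)$, with $0\preceq J\prec I$ and any $h$, satisfies

$$
(1-\|J\|_2)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\sigma_{-i}).
$$

Adding $I/4$ to $J$ does not change the law. So if $J$ is symmetric with $\|J\|_2\le\frac14$, then $\operatorname{Var}f\le2\sum_i\mathbb E\operatorname{Var}(f\mid\sigma_{-i})$. In particular, $\operatorname{Cov}(\sigma)\preceq2I$ for every field. At zero field we have $\mathbb E\sigma=0$. Hence, at zero field, every vector $v$ and every symmetric $F$ with zero diagonal satisfy

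$$
\mathbb Ee^{\langle v,\sigma\rangle}\le e^{\|v\|_2^2},\qquad\operatorname{Var}\big(\tfrac12\sigma^\top F\sigma\big)\le2\,\mathbb E\|F\sigma\|_2^2\le4\|F\|_F^2 . \tag{10}
$$

**Step 1: Decomposing $A$.** Put $\tau=1+\tau_k(A)$. We claim that

$$
A=A^\sharp+K_+-K_-+F+(\text{a diagonal matrix}), \tag{11}
$$

where all the matrices are symmetric and the following hold.

- $A^\sharp$ has zero diagonal, $\|A^\sharp\|_\infty\le1$, and its support lies in $U\times U$ for a set with $|U|\le8k/\epsilon^4$.
- $0\preceq K_\pm\preceq2I$, the ranks of $K_\pm$ sum to at most $28k/\epsilon^4$, and $(K_\pm)_{ii}\le2\epsilon$ for all $i$.
- $F$ has zero diagonal and $\|F\|_F^2\le8\tau$.

By Lemma 1, $\|A\|_F^2\le4(k+\tau)$. If $k\le\tau$, take $F=A$ and let everything else be zero.

Otherwise $\|A\|_F^2\le8k$. Write $A=L+\Lambda+E$ with $\operatorname{rank}L\le k$, $\Lambda$ diagonal and $\|E\|_F^2\le\tau$. Let $A^\sharp$ keep the entries of $A$ of modulus greater than $\epsilon^2$. There are at most $8k/\epsilon^4$ of these, which gives the first item. Each row of $A-A^\sharp$ has $\ell_1$ norm at most $1$, and hence $\ell_2$ norm at most $\epsilon$.

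Next, $\|\Lambda+L\|_F^2=\|A-E\|_F^2\le18k$. By Eckart–Young, at most $k+18k/\epsilon^2$ entries of $\Lambda$ exceed $\epsilon$ in modulus. Let $\Lambda'$ be $\Lambda$ with those entries set to zero, and put $G=A-A^\sharp-\Lambda'$. Then $\|G\|_2\le2$, and the rows of $G$ have $\ell_2$ norm at most $2\epsilon$. Moreover,

$$
G-E=L+(\Lambda-\Lambda')-A^\sharp
$$

has rank at most $28k/\epsilon^4$. So the spectral truncation $K$ of $G$ to that rank satisfies $\|G-K\|_F^2\le\tau$.

Let $K_\pm$ be the positive and negative parts of $K$, and let $F$ be the off-diagonal part of $G-K$. Since $K_\pm\preceq(G^2)^{1/2}$, we get $(K_\pm)_{ii}\le\sqrt{(G^2)_{ii}}\le2\epsilon$. This proves (11).

Choose features that span $\mathbb R^U+\operatorname{range}K_++\operatorname{range}K_-$. At most $36k/\epsilon^4$ are needed.

**Step 2: The priors.** Set $t=10^{-3}\min\{\tau^{-1/2},(\epsilon\log n)^{-1}\}$.

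For $\beta=0$, take $h=g$ with $g\sim\mathcal N(0,tK_+)$, and reweight this law by $Z_{h,0}$.

For $\beta=t$, take $h=g+\xi/2$, and reweight by $Z_{h,t}$. Here $g\sim\mathcal N(0,tK_-)$. The vector $\xi\in\{\pm1\}^U$ is independent of $g$, with probabilities proportional to the weights of Lemma 3 for $J=-tA^\sharp$ on $U$ and $\ell=\frac12$.

The reweighting cancels the normalizing constants. By (11), the two laws of $\sigma$ are the endpoints $Q_0,Q_1$ of the path

$$
Q_r(\sigma)\propto\exp\big(\tfrac t2\sigma^\top(K_++rF)\sigma\big),\qquad0\le r\le1.
$$

Along this path the interaction has norm at most $2t+t\sqrt{8\tau}\le\frac14$. By (10),

$$
D_{KL}(Q_0\|Q_1)=\int_0^1(1-r)\operatorname{Var}_{Q_r}\big(\tfrac t2\sigma^\top F\sigma\big)\,dr\le16t^2\tau .
$$

Pinsker's inequality gives $D_{TV}(Q_0,Q_1)\le0.003$.

**Step 3: The fields are bounded.** In either joint law, $g$ given $\sigma$ is distributed as $\mathcal N(J\sigma,J)$, where now $J=tK_\pm$. By (10), for all real $r$,

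$$
\mathbb Ee^{rg_i}\le\exp\big(r^2J_{ii}/2+r^2(J^2)_{ii}\big)\le e^{r^2J_{ii}}\le e^{2t\epsilon r^2}.
$$

Therefore

$$
\mathbb P\big[\|g\|_\infty>\tfrac12\big]\le2n\,e^{-1/(32t\epsilon)}\le2n^{-30}.
$$

Condition both priors on $\|h\|_\infty\le1$. They are then supported on $\mathcal H$, and each law of $\sigma$ moves by at most $2n^{-30}$ in total variation. The two laws remain within $0.02$ of each other, and Le Cam's method completes the proof. ∎

### C.2 Proof of Theorem 3

Split the vertices into $d$ blocks, each consisting of $k/2$ matched pairs. Give each block one feature, with values $2^{-1},\dots,2^{-k}$ on the block and zero elsewhere. The blocks are independent. With product priors, it therefore suffices to make the two mixtures equal on one block, for $t=\exp(-3k2^k)$. From now on $\sigma$ and $H$ refer to that block.

Let $q=2^k$ and $z_\sigma=\exp(q^{-1}\sum_i2^{-i}\sigma_i)$. These $q$ numbers lie in $[e^{-1/q},e^{1/q}]\subset(\frac12,2)$ and are at least $q^{-2}$ apart. The coefficient $\theta=l/q$ contributes the factor $z_\sigma^l$ to the likelihood.

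Let $P_0(z)=\sum_{l=0}^{q-1}z^l$, and let $P_1(z)=\sum_{l=0}^{q-1}a_lz^l$ be the polynomial with

$$
P_1(z_\sigma)=e^{-tH(\sigma)}P_0(z_\sigma)\qquad\text{for all }\sigma .
$$

Since $|H|\le k/2$ and $P_0(z_\sigma)\le3q$, we have $|P_1-P_0|\le3qtk$ at every node. The absolute values of the coefficients of each Lagrange basis polynomial sum to at most $(3q^2)^{q-1}$. Hence

$$
|a_l-1|\le tk(3q^2)^q\le1,
$$

and every $a_l$ is nonnegative.

Give $\theta=l/q$ prior weight proportional to $Z_{\theta,0}$ when $\beta=0$, and proportional to $a_lZ_{\theta,t}$ when $\beta=t$. Here $Z$ is the partition function of the block. All fields are bounded by $1$, and both mixtures are proportional to $P_0(z_\sigma)$. Le Cam's method applies with $\eta=0$. ∎

### C.3 Proof of Theorem 4

Put $r=\|A\|_F^2$ and $\phi(x)=x-\log\cosh x$. The function $\phi$ is increasing and concave, with $|\phi''|\le1$. The MPLE maximizes the profile $\ell(\beta)=-\min_{h\in\mathcal H}\varphi(h,\beta)$, which is a sum over pairs.

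- A pair with its own feature and equal labels contributes $2\phi(1+\beta)$.
- A pair with its own feature and unequal labels contributes $\max_{|\theta|\le1}[\phi(\theta-\beta)+\phi(-\theta-\beta)]=2\phi(-\beta)$.
- Any other pair $\{i,j\}$ contributes $2\phi(a\beta\sigma_i\sigma_j)$.

Thus $\ell$ is concave and $|\ell''|\le r$. Under the uniform law, $\ell'(0)$ has mean $-d\tanh1\le-3d/4$ and variance at most $2r$. By Chebyshev's inequality, $\ell'(0)\le-d/2$ with probability at least $1-32r/d^2$. On that event, $\ell'(\beta)<0$ for all $\beta>-d/(2r)$. Since $d/(2r)\le\frac14\le B$, the maximizer is at most $-d/(2r)$. ∎

## D Applications

### D.1 Linear class

*Proof of Theorem 1.* Let $V$ be the column space of $X$, and fix an orthonormal basis of $V$. Partition $[-1,1]^n$ by rounding the inner products with the basis vectors down to multiples of $1/(Mn)$. If $u,v$ lie in the same part and $h\in\mathcal H$, then

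$$
|\langle h,u-v\rangle|\le M\sqrt n\cdot\frac{\sqrt{\dim V}}{Mn}\le1 .
$$

So this is a $1$-partition, and it has at most $(2Mn^{3/2}+2)^d$ parts. In (3) we get $k\lesssim d\log n$, and (6) gives the bound on $\hat\beta$.

On $[-M,M]^n$, the function $\varphi(\cdot,\hat\beta)$ is strongly convex with modulus $\cosh^{-2}(M+B)$. Since $\varphi(\hat h,\hat\beta)\le\varphi(h^*,\hat\beta)$ and $\hat h-h^*\in V$,

$$
\|\hat h-h^*\|_2\lesssim\|\Pi_V\nabla_h\varphi(h^*,\hat\beta)\|_2\le\|\Pi_V\zeta\|_2+\sqrt n\,|\hat\beta-\beta^*| .
$$

Here $\Pi_V$ is the projection onto $V$, and $\zeta=\sigma-\tanh(h^*+\beta^*A\sigma)$.

By [DDDGK21, Lemma 8], which rests on Chatterjee's method of exchangeable pairs, every unit vector $v$ satisfies

$$
\mathbb P[|\langle v,\zeta\rangle|>r]\le2e^{-r^2/(8(1+B))}.
$$

A union bound over a $\frac12$-net of the unit sphere of $V$, of size at most $5^d$, gives $\|\Pi_V\zeta\|_2^2\lesssim d+\log(1/\delta)$ with probability $\ge1-\delta/2$. Finally, the term $\log(1/\delta)/n$ is absorbed, because $\tau_j(A)\le\|A\|_F^2\le n$ for all $j$. ∎

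### D.2 Convex classes

We use the duality of metric entropy [AMS04]. Let $\mathsf N(K,K')$ be the least number of translates of $K'$ that cover $K$, and let $\mathbb B$ be the Euclidean unit ball. There are universal constants $a,b$ such that every origin-symmetric convex body $K$, with polar $K^\circ$, satisfies

$$
\mathsf N(\mathbb B,aK^\circ)\le\mathsf N(K,\mathbb B)^b.
$$

*Proof of Theorem 5.* Work in $V=\operatorname{span}\mathcal H$ and take $K=\mathcal H/(\epsilon\sqrt n)$. By duality, $\sqrt n\,\mathbb B$ is covered by at most $N(\mathcal H,\epsilon)^b$ translates of $a\epsilon n\,\mathcal H^\circ$. Assign each $u\in[-1,1]^n$ to the first translate that contains $\Pi_Vu$.

Two points $u,v$ in the same part satisfy $|\langle h,u-v\rangle|\le2a\epsilon n$ for all $h\in\mathcal H$. We thus have a $2a\epsilon n$-partition, for which (3) gives $k\lesssim\log N(\mathcal H,\epsilon)+\log n$. The theorem follows from (6). ∎

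## References

- [AMS04] S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. *Ann. of Math.*, 2004.
- [And70] E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B*, 1970.
- [Bes74] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- [BJ22] R. F. Barber, L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 2022.
- [BM18] B. B. Bhattacharya, S. Mukherjee. Inference in Ising models. *Bernoulli*, 2018.
- [BN18] G. Bresler, D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. *COLT*, 2018.
- [Cha07] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.
- [CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
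- [DDDGK21] Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel, A. V. Kandiros. Statistical estimation from dependent data. arXiv:2107.09773.
- [DDP19] C. Daskalakis, N. Dikkala, I. Panageas. Regression from dependent observations. *STOC*, 2019.
- [Deb25] N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
- [EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- [GM20] P. Ghosal, S. Mukherjee. Joint estimation of parameters in Ising model. *Ann. Statist.*, 2020.
- [KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.
- [KP21] D. Kazhdan, A. Polishchuk. Almost invariant subspaces and operators. Preprint, 2021.
- [KS23] M. Kwan, L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826.
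- [MB26] J. Miles, S. Bhattacharya. Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082.
- [MH20] F. Martellosio, G. Hillier. Adjusted QMLE for the spatial autoregressive parameter. *J. Econometrics*, 2020.
- [MNHBM21] S. Mukherjee, Z. Niu, S. Halder, B. B. Bhattacharya, G. Michailidis. High dimensional logistic regression under network dependence. arXiv:2110.03200.
- [NS48] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- [She12] A. Sherstov. The communication complexity of Gap Hamming Distance. *Theory of Computing*, 2012.
- [SS05] A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.
- [Tal96] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- [Vid12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.
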